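# A Short Proof of the Error Bound for the Nyström Method with Kernel K-means++ Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound by Oglic & Gärtner (2017) on the expected Frobenius error of the Nyström method with kernel K-means++ landmarks. The original argument builds on the approximation guarantee for K-means++ and on a spectral estimate of the optimal clustering potential. We assume neither. The proof consists of one variance estimate, one short induction, and Pythagoras' theorem. It gives the leading constant 6 in place of 8, needs no centering of the data, and applies both before and after the approximation is truncated to rank $K$.

## 1. Introduction

We study how well a kernel matrix can be reconstructed from a few of its columns. The Nyström method (Williams & Seeger, 2001) does this by projecting all feature vectors onto the span of a small set of landmarks, so its accuracy depends on how that set is chosen. Zhang et al. (2008) related the error to the quality of the landmarks as cluster centers. Oglic & Gärtner (Theorem 5, 2017) then bounded the expected relative error for landmarks drawn by kernel K-means++ sampling.

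Most of the difficulty in that theorem lies in a result it imports, the logarithmic guarantee for K-means++ (Arthur & Vassilvitskii, 2007). We therefore prove the whole bound from the definition of the sampling scheme. We first reduce the matrix error to the clustering potential of the landmarks (Section 2). We then bound this potential by comparing the landmarks directly with centers that lie in the principal subspace (Section 3). The geometric part of the argument rests on one observation: the distance to the nearest landmark is a 1-Lipschitz function, so its variance over a cluster is at most the variance of the cluster.

After stating the bound, we compare the proof with earlier analyses, credit the ideas it shares with them, and explain why the theorem needs $K+1$ landmarks (Section 4). The proofs are given in full in Appendix A.

## 2. Nyström Method

This section fixes the notation and collects the linear algebra that we need.

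Let $H=\Phi^\top\Phi$ be an $n\times n$ kernel matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge 0$. We identify each instance with its column of $\Phi$ and write $X$ for the set of instances, with repeated vectors counted separately. Let $H_K$ be an optimal rank $K$ approximation of $H$, and let $U_K$ contain the top $K$ left singular vectors of $\Phi$. Following Oglic & Gärtner (2017), we write $\|\cdot\|_2$ for the Schatten 2-norm, that is, the Frobenius norm. For a positive semidefinite matrix this norm is at most the trace.

The clustering potential of a set of centers $C$ and its projected version are

$$\phi(C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^2,\qquad \phi(C\mid U_K)=\sum_{x\in X}\min_{c\in C}\|\Pi x-\Pi c\|^2,$$

where $\Pi=U_KU_K^\top$.

Let $Z\subseteq X$ consist of $K+1$ landmarks, and let $\Pi_Z$ be the orthogonal projection onto their span. The Nyström approximation is

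$$\tilde H=H_{X\times Z}\,H_Z^{+}\,H_{Z\times X}=\Phi^\top\Pi_Z\Phi ,$$

where $H_Z^+$ is the pseudoinverse of the kernel matrix of the landmarks. We write $\tilde H_K$ for the truncation of $\tilde H$ to its top $K$ eigenpairs.

The residual $H-\tilde H=\Phi^\top(\mathbb I-\Pi_Z)\Phi$ is positive semidefinite. Its trace is $\sum_x\|x-\Pi_Zx\|^2\le\phi(Z)$, because every landmark lies in the span. Since $\tilde H$ has rank at most $K+1$, truncation adds to the residual a positive semidefinite matrix with trace $\lambda_{K+1}(\tilde H)$. This is at most $\lambda_{K+1}$, as $\tilde H\preceq H$. Hence

$$\|H-M\|_2\le\operatorname{tr}(H-M)\le\phi(Z)+\lambda_{K+1}\qquad\text{for }M\in\{\tilde H,\tilde H_K\}.\tag{1}$$

## 3. Error Bound for Kernel K-means++ Landmarks

We first describe the sampling scheme so that all draws, including the first, follow the same rule. We then state one proposition about a single draw and one about repeated draws, which together give the bound.

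A *profile* is a function $d\colon X\to[0,\infty)$ with $|d(x)-d(y)|\le\|x-y\|$ for all $x,y\in X$. It gives each set $A\subseteq X$ the *weight* $w(A)=\sum_{x\in A}d(x)^2$. A *draw* selects $z\in X$ with probability $d(z)^2/w(X)$ and replaces $d$ by

$$d_z(x)=\min\{d(x),\|x-z\|\}.$$

This is again a profile, and its weights satisfy $w_z(A)\le w(A)$. If $w(X)=0$, a draw changes nothing.

Kernel K-means++ sampling is the sequence of draws that starts from a constant profile larger than the diameter of $X$. Indeed, the first draw is then uniform. From then on, $d$ is the distance to the set $Z$ of landmarks drawn so far, and $w(X)=\phi(Z)$.

We use the usual formulas for the variance. If $v_1,\dots,v_N$ are numbers or vectors with mean $\bar v$, then for every $c$

$$\frac1{2N}\sum_{i,j}\|v_i-v_j\|^2=\sum_i\|v_i-\bar v\|^2=\sum_i\|v_i-c\|^2-N\|\bar v-c\|^2.\tag{2}$$

The *scatter* $\sigma(A)$ is the common value of these expressions for the points of $A$, with $\sigma(\emptyset)=0$. The first proposition says that a draw landing in $A$ leaves that set with expected weight at most $6\sigma(A)$.

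**Proposition 1.** *For every profile $d$ and every $A\subseteq X$,*

$$\sum_{z\in A}d(z)^2\,w_z(A)\le 6\,\sigma(A)\,w(A).$$

The second proposition concerns $r$ draws and $u\ge r$ clusters. Each of the $u-r$ missing draws costs the weight of an average cluster. We write $h_r=1+\frac12+\dots+\frac1r$, with $h_0=0$.

**Proposition 2.** *Fix a profile and a partition of $X$ into sets $A_1,\dots,A_u,R$, any of which may be empty. Put*

$$m=\frac1u\sum_{i=1}^u w(A_i),\qquad B=w(R)+6\sum_{i=1}^u\sigma(A_i),$$

*with $m=0$ if $u=0$. After $r\le u$ draws, the expected weight of $X$ is at most*

$$(u-r)\,m+(1+h_r)\,B.$$

For $u=r$ and $R=\emptyset$, this bound does not depend on the starting profile. Applying it to the clusters of centers in the principal subspace gives the main result.

**Theorem 3.** *Let $1\le K<\operatorname{rank}H$ and let $Z$ consist of $K+1$ kernel K-means++ samples. Let $C$ be any set of $K+1$ centers in the feature space, and put $\Theta_K=\phi(C\mid U_K)/\|H-H_K\|_2$. Then, for both $M=\tilde H$ and $M=\tilde H_K$,*

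$$\mathbb E\left[\frac{\|H-M\|_2}{\|H-H_K\|_2}\right]\le 6\,(\ln(K+1)+2)\left(\sqrt{n-K}+\Theta_K\right)+1 .$$

The condition $K<\operatorname{rank}H$ says only that the denominator is nonzero. It implies $n-K\ge1$, so raising 6 to 8 absorbs the final summand.

**Corollary 4** (Oglic & Gärtner, 2017, Theorem 5). *In the setting of Theorem 3, let $C$ be an optimal kernel K-means clustering with $K+1$ clusters. Then, for both $M=\tilde H$ and $M=\tilde H_K$,*

$$\mathbb E\left[\frac{\|H-M\|_2}{\|H-H_K\|_2}\right]\le 8\,(\ln(K+1)+2)\left(\sqrt{n-K}+\Theta_K\right).$$

## 4. Discussion

We first survey the existing analyses of K-means++ and then compare our proof with the shortest of them. Finally, we discuss the number of landmarks in the statement.

### 4.1. Related Approaches

The proofs of a logarithmic guarantee for $k$ samples fall into three groups: *i*) inductions, *ii*) potential arguments, and *iii*) refinements aimed at the best constant.

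The first group begins with Arthur & Vassilvitskii (2007), who obtain the factor $8(\ln k+2)$ by induction on the numbers of remaining draws and unsampled clusters. Wei (2016) extends this method to oversampling.

The second group begins with Dasgupta (2013), who charges each wasted draw the average cost of an unsampled cluster. Grunau et al. (Section 2.1, 2022) give an informal account of this argument. Makarychev et al. (2020) lower the constant to 5 with a longer analysis of a single draw, and show that 5 is optimal for that step.

In the third group, Kaplan & Naori (2026) obtain the factor $\frac{3+\sqrt5}{2}(1+h_{k-1})$ by splitting the sampling mass of each cluster into a balanced and an imbalanced part. Reddy (2026) determines the exact worst-case factor, which is at most $2\ln k+4$, by tracking repeated draws from a cluster. Either result, used in place of Proposition 2, would improve the constant in Theorem 3. Both, however, add substantial machinery to the earlier arguments.

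### 4.2. Comparison with the Potential Argument

The shortest complete route to Corollary 4 that we know of in the literature combines the reduction of Oglic & Gärtner (2017) with the analysis of Dasgupta (2013). Our proof shortens it in three places.

*i*) That route has one lemma for the uniform first draw and another for a weighted draw. Proposition 1 covers both in one estimate, with a better constant.

*ii*) That route bounds the cost of the sampled clusters at every time, bounds the change of a potential conditionally on each of two types of draw, recombines the cases, and telescopes. Here a single induction step does this work, without hitting times or a record of wasted draws.

*iii*) That route passes through the optimal clustering potential and a separate spectral estimate of it (Proposition 3, Oglic & Gärtner, 2017). We compare with the projected centers directly, which needs only Pythagoras' theorem. Indicator matrices, centering, and the optimality of $C$ play no role.

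The result is a shorter derivation, but the source of the logarithm is the known one. With 8 in place of 6, the inequality in Proposition 2 is essentially the inductive lemma of Arthur & Vassilvitskii (2007). That $m$ does not increase in expectation is the idea behind Dasgupta's potential, and $B$ corresponds to a supermartingale of Makarychev et al. (2020). The trace bound for $\tilde H$ follows Oglic & Gärtner (2017). Projecting centers onto the principal subspace goes back at least to Drineas et al. (2004), and viewing the uniform draw as a draw with equal distances is folklore. We have not seen the variance proof of Proposition 1 elsewhere, although its split into a mean and a deviation is related in spirit to the balancing of Kaplan & Naori (2026).

### 4.3. Number of Landmarks and Rank

The original statement gives the rank of the approximation but not the number of samples. We use $K+1$ samples, in agreement with its $K+1$ clusters, its factor $\ln(K+1)$, and the comparison in Section 4.2 of that paper. Two examples with $K=1$ show that the other natural readings are false. Neither is needed for the proof.

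First, $K$ landmarks do not suffice, even for centered data. Take $N$ copies each of $(-1,1)$ and $(-1,-1)$, together with one point $(2N,0)$. Then $\Phi\Phi^\top=\operatorname{diag}(4N^2+2N,\,2N)$ and $\|H-H_1\|_2=2N$. Isolating the last point gives potential $2N$, whereas grouping it with any other point costs more than $(2N+1)^2/2$. The optimal clustering therefore isolates it, and $\Theta_1=0$. With probability $2N/(2N+1)$, a single uniform landmark is $(-1,\pm1)$, and the error is then $2N(N+1)$. The expected ratio thus exceeds $N$, while the bound is of order $\sqrt N$.

Second, the truncation must be applied to $\tilde H$ and not to $H_Z$. Take $n-1>4$ copies of $(1,0)$ and one point $(0,2)$. Both locations are drawn and $\Theta_1=0$. Truncating $H_Z$ to rank one keeps only the direction $(0,1)$, which gives the ratio $(n-1)/4$, while the bound is of order $\sqrt n$.

## A. Proofs

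**Proof of Proposition 1.** Assume $A\neq\emptyset$ and let $\bar d$ be the mean of $d$ over $A$. Applied to the values of $d$, Eq. (2) gives $|A|\,\bar d^{\,2}\le w(A)$ and, since $d$ is 1-Lipschitz, $\sum_{z\in A}(d(z)-\bar d)^2\le\sigma(A)$.

Now $d(z)^2\le2\bar d^{\,2}+2(d(z)-\bar d)^2$. Use $w_z(A)\le\sum_{x\in A}\|x-z\|^2$ with the first summand and $w_z(A)\le w(A)$ with the second:

$$\sum_{z\in A}d(z)^2w_z(A)\le 2\bar d^{\,2}\cdot2|A|\,\sigma(A)+2\,\sigma(A)\,w(A)\le6\,\sigma(A)\,w(A).\qquad\square$$

**Proof of Proposition 2.** We use induction on $r$, for all profiles and partitions at once. For $r=0$ we have $w(X)=um+w(R)\le um+B$. The claim is also clear if $w(X)=0$.

Otherwise, make one draw $z$. If $z\in A_i$, remove $A_i$ from the list and merge it into $R$. Let $u',m',B'$ be the quantities for the resulting partition and the profile $d_z$. Weights never increase, so $z\in R$ implies $B'\le B$ and $m'\le m$, while $z\in A_i$ implies

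$$B'-B\le w_z(A_i)-6\sigma(A_i),\qquad (u-1)(m'-m)\le m-w(A_i).$$

Average over $z$ with probabilities $d(z)^2/w(X)$. The first inequality and Proposition 1 give $\mathbb E[B']\le B$. For $u\ge2$, the second gives $\mathbb E[m']\le m$, because

$$\sum_i w(A_i)\,\bigl(m-w(A_i)\bigr)=-\sum_i\bigl(w(A_i)-m\bigr)^2\le0 .$$

For $u=1$, the inequality $m'\le m$ holds for every $z$.

Finally, $u'-(r-1)$ equals $u-r$ if $z\notin R$, and $u-r+1$ if $z\in R$. By the induction hypothesis, the expected weight after the remaining $r-1$ draws is at most

$$\mathbb E\bigl[(u'-r+1)\,m'+(1+h_{r-1})B'\bigr]\le(u-r)\,m+\frac{w(R)}{w(X)}\,m+(1+h_{r-1})B .$$

The middle term is at most $B/r$, since $w(R)\le B$ and $w(X)\ge um\ge rm$. $\square$

**Proof of Theorem 3.** Put $\varepsilon=\|H-H_K\|_2=(\sum_{i>K}\lambda_i^2)^{1/2}$ and $C=\{c_1,\dots,c_{K+1}\}$. Partition $X$ into $A_1,\dots,A_{K+1}$ by assigning each point to a nearest projected center $\Pi c_i$. By Eq. (2), Pythagoras' theorem, and the Cauchy–Schwarz inequality,

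$$\begin{aligned}\sum_i\sigma(A_i)&\le\sum_{x\in X}\min_i\|x-\Pi c_i\|^2=\sum_{x\in X}\|x-\Pi x\|^2+\phi(C\mid U_K)\\&=\sum_{i>K}\lambda_i+\Theta_K\,\varepsilon\le\left(\sqrt{n-K}+\Theta_K\right)\varepsilon .\end{aligned}$$

Apply Proposition 2 to the constant starting profile, with $u=r=K+1$ and $R=\emptyset$. Since $h_{K+1}\le1+\ln(K+1)$, we obtain

$$\mathbb E[\phi(Z)]\le6\,(\ln(K+1)+2)\left(\sqrt{n-K}+\Theta_K\right)\varepsilon .$$

The theorem follows from Eq. (1) and $\lambda_{K+1}\le\varepsilon$. $\square$
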